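# Limits of pooling for subgroup treatment effects when the target trial is enriched using earlier data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling an earlier source of $N$ patients with an independent target trial of known composition can reduce the variance of an estimated subgroup treatment effect to order $1/N$. We determine what is attainable when the target trial, of size proportional to $n\le N$, is instead enriched on the basis of the earlier results. Our model has $K$ equally sized strata and normal outcomes with known variance. A known nondecreasing rule, bounded away from zero, sets each stratum's enrollment rate from its earlier z-statistic. For every such rule and all $K$, $N$ and $n$, we find the minimax mean squared error up to constants that depend only on the smallest enrollment rate. For a threshold rule, the effective sample size is of order $\max\{\sqrt{Nn},\,N/\sqrt{\log(eK)}\}$. We also obtain the exact constant, as the value of a variational problem, when $K$ and $N/n$ grow at any relative rate. Thus every estimator can miss the pooled efficiency bound by an unbounded factor, even when the treatment and participation probabilities are known. Without normality, under moment conditions, an estimator that swaps patients between the sources has mean squared error $O(1/\sqrt{Nn})$.

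*Keywords:* Accumulation bias; enrichment; minimax lower bound; multi-source data; subgroup analyses; transportability.

## 1 Introduction

Subgroup treatment effects are hard to estimate from one trial, so it is attractive to combine several. Wang et al. (2024) give doubly robust estimators for a subgroup of a target population, which may be internal (one of the sources) or external. Their estimators attain the efficiency bound under independent sampling. When the target trial is small and the other sources are large, the gain can be substantial.

However, subgroup analyses also inform the design of later studies. A later trial may be enriched, recruiting preferentially the kinds of patients who appeared to benefit earlier (FDA, 2019). Its population, and hence the target parameter, then depends on the outcomes that we wish to borrow. Dependence between studies is known in meta-analysis as accumulation bias (ter Schure and Grünwald, 2019; ter Schure et al., 2026). We ask how much of the gain from pooling any estimator can retain in this setting.

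Existing results do not settle this question. Work on adaptive experiments gives efficient pooling under convergent designs (Li and Owen, 2023), adaptive weights (Zhan et al., 2021) and local minimax bounds (Lee and Ma, 2024), but for a target fixed in advance. For a selected target, a standard tool is the conditionally unbiased estimator (Cohen and Sackrowitz, 1989; Kimani et al., 2015). Its optimality holds only among conditionally unbiased estimators.

The closest mathematical work concerns sums of selected means (Robbins, 1988). Zhang (2005) gives general information bounds for such sums under a fixed mixing distribution. Polyanskiy and Wu (2019) express minimax rates for separable functionals through a modulus of continuity. With one normal sample and a threshold rule, Chen et al. (2025) remove almost all of the selection bias with a sinc kernel, and one of our corrections adapts theirs. A square-root logarithmic factor is also familiar from the estimation of normal mixture densities (Kim, 2014), so its appearance in the one-sample case is to be expected.

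In this paper, we solve the two-source problem in a normal stratified model. We find the minimax rate for every known monotone stratum-wise rule that is bounded away from zero, and the exact asymptotic constant for threshold rules. For threshold rules, we show that both the pooled and the conditionally unbiased estimator can be worse than minimax by an unbounded factor. We also give a bias correction that does not require normality. These results do not contradict those of Wang et al. (2024). They show how far the efficiency guarantee extends beyond independent sources.

## 2 Estimating a subgroup treatment effect for an enriched target population

Fix a subgroup of interest, and suppose that the remaining covariates divide it into $K\ge1$ strata. Source 1 is the earlier evidence and source 2 represents the target population.

### 2.1 Data structure and target parameter

We consider the following assumptions.

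*B1. Common outcome law:* in either source, a patient in stratum $k$ who receives treatment $a\in\{0,1\}$ has a normal outcome with mean $\mu_a(k)$ and known variance $\sigma^2/4$. The errors are independent.

Write $\tau_k=\mu_1(k)-\mu_0(k)$. These effects are unrestricted.

*B2. Balanced designs:* source 1 has $N/K$ patients in each stratum. In each stratum of each source, half of the patients are randomized to each arm.

Let $Z_k$ be the z-statistic of stratum $k$ in source 1, that is, the difference in means multiplied by $\sqrt{N/K}/\sigma$.

*B3. Known monotone enrichment:* source 2 has $n\,r(Z_k)/K$ patients in stratum $k$. Here $0\le n\le N$, and $r:\mathbb R\to[b,1]$ is known, nondecreasing and right-continuous, with $0<b<1$.

The condition $b>0$ is positivity of participation. The case $n=0$ describes an external target population, with stratum weights proportional to $r(Z_k)$ and no outcome data.

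Put $\epsilon=n/N$, $r_k=r(Z_k)$ and $\theta_k=\tau_k\sqrt{N/K}/\sigma$. Let $W_k$ be the difference in means in source 2, on the same scale as $Z_k$. Independently over $k$,

$$Z_k\sim \mathcal N(\theta_k,1),\qquad W_k\mid Z_k\sim \mathcal N\{\theta_k,\,1/(\epsilon r_k)\}.\tag{1}$$

Given these statistics, the law of the remaining data depends only on the averages $\{\mu_1(k)+\mu_0(k)\}/2$. We therefore take (1) as the model, ignoring the rounding of sample sizes.

The subgroup treatment effect in the target population is

$$\phi=\frac{\sum_k r_k\tau_k}{\sum_k r_k}=\sigma\sqrt{\frac KN}\,\frac{T}{\bar r},\qquad T=\frac1K\sum_k r_k\theta_k,\qquad \bar r=\frac1K\sum_k r_k .$$

Since $\bar r$ is observed, estimators $\widehat\phi$ and $\widehat T$ correspond one to one. We study the normalized minimax risk

$$\mathcal R=\frac N{\sigma^2}\inf_{\widehat\phi}\sup_{\tau}\mathrm E(\widehat\phi-\phi)^2=\inf_{\widehat T}\sup_\theta K\,\mathrm E\frac{(\widehat T-T)^2}{\bar r^2}.$$

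Let $\mathcal R_0$ be the last expression without the factor $\bar r^{-2}$. Then $\mathcal R_0\le\mathcal R\le\mathcal R_0/b^2$.

Suppose that we insert the known treatment and participation probabilities into the estimator of Wang et al. (2024). The outcome model cancels, and we obtain

$$\widehat T_{\rm pool}=\frac1K\sum_k r_kU_k,\qquad U_k=\frac{Z_k+\epsilon r_kW_k}{1+\epsilon r_k}.$$

Had the $r_k$ been fixed in advance, its normalized risk would be

$$V=\frac{1}{K\bar r^{2}}\sum_k\frac{r_k^2}{1+\epsilon r_k}\in[1/2,\,1/b].$$

This is their efficiency bound without the term for covariate sampling, which is absent because the composition of the target is known. Thus $\mathcal R$ measures, up to constants, the price of enrichment.

### 2.2 Estimation

Let $\gamma_v$ be the $\mathcal N(0,v)$ density, let $\gamma=\gamma_1$, and let $\Phi$ be the standard normal distribution function. Write $\mathcal Fh(\xi)=\int h(x)e^{-i\xi x}dx$. By integration by parts, the bias of $r(Z)Z$ for $r(Z)\theta$ is

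$$\beta(\theta)=\mathrm E_\theta\{r(Z)(Z-\theta)\}=\int\gamma(x-\theta)\,dr(x)\in[0,1/2].$$

We use estimators of the form

$$\widehat T=\frac1K\sum_k(r_kZ_k-\psi_k),\tag{2}$$

where $\psi_k$ estimates $\beta(\theta_k)$ from stratum $k$. Define

$$\lambda=\min\{\log(eK),\,N/n\}^{1/2}.$$

If $\log(eK)\le N/n$, we accept a small bias. Fix an even Schwartz function $L$ with $0\le\mathcal FL\le1$ and $\mathcal FL=1$ on $[-1,1]$, and take

$$\psi_k=\int\lambda L\{\lambda(Z_k-x)\}\,dr(x).\tag{3}$$

Otherwise, we use source 2 to remove the bias exactly. Add independent normal noise to $W_k$ to obtain $W_k'\sim\mathcal N\{\theta_k,1/(b\epsilon)\}$, which is independent of $Z_k$. With $v=b\epsilon/(1+b\epsilon)$, take

$$U_k'=(1-v)Z_k+vW_k',\qquad \psi_k=\int\gamma_v(U_k'-x)\,dr(x).\tag{4}$$

The added noise can be averaged out without increasing the risk.

### 2.3 Minimax theory

The risk is determined by the steepness of the rule at resolution $1/\lambda$. Put

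$$\rho(z)=\lambda\{r(z+1/\lambda)-r(z)\},\qquad \mathcal S=\sup_x\int_x^{x+1}\rho(z)^2\,dz .$$

**Theorem 1 (Minimax risk for monotone rules).** *Under B1 through B3,*

$$c\,(1+\mathcal S)\le\mathcal R\le C(b)\,(1+\mathcal S),$$

*where $c>0$ is universal and $C(b)$ depends only on $b$. The estimator (2), with (3) or (4), attains the upper bound.*

The proofs for this section are given in Appendix B. Since $\rho\le\lambda$ and $\int\rho\le1$, we always have $\mathcal S\le\lambda$. Threshold rules reach this order.

**Corollary 1.** *Under B1 through B3, let $r$ rise linearly from $b$ to $1$ over an interval of width $w\in[0,1]$, with $w=0$ denoting a threshold. Up to constants depending only on $b$,*

$$\mathcal R\asymp\min\Big\{\sqrt{\log(eK)},\ \sqrt{N/n},\ 1/w\Big\}.$$

After threshold enrichment with $\log K\ge N/n$, the effective sample size is therefore the geometric mean $\sqrt{Nn}$. Spreading the threshold over one standard error restores the order $N$.

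The loss also affects confidence intervals, however they are centered.

**Corollary 2.** *Under B1 through B3, consider any sequence of problems with $\mathcal S\to\infty$, and any numbers $\ell=o(\sqrt{\mathcal S})$. For every sequence of estimators,*

$$\inf_\tau\Pr\big(|\widehat\phi-\phi|\le\ell\sigma/\sqrt N\big)\to0 .$$

In particular, when $b$ is fixed and $\mathcal S\to\infty$, no bias correction can rescue a Wald interval whose width is computed from $V$. Conversely, by Theorem 1 and Markov's inequality, a half-width of order $\sigma\sqrt{(1+\mathcal S)/N}$ suffices for any fixed coverage level.

## 3 The exact constant for threshold enrichment

Next, let $r(z)=b+(1-b)I(z\ge0)$. Any other cutoff gives the same minimax risk, by translation.

Let $\mathcal B_\omega$ be the real square-integrable functions whose Fourier transform is supported in $[-\omega,\omega]$, and let $\mathcal B_\infty=\bigcup_{\omega<\infty}\mathcal B_\omega$. For $\alpha\ge0$, define

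$$Q_\alpha(h)=\sum_{j\ge0}\frac{1}{j!}\int\{\alpha r(z)\}^j\,h^{(j)}(z)^2\,dz,\qquad \Lambda(\alpha,\omega)=\sup_{0\ne h\in\mathcal B_\omega}\frac{h(0)^2}{Q_\alpha(h)}.$$

The term $j=0$ represents the information in source 1, and the other terms represent the information added by source 2. We show in Appendix C that

$$\frac1\pi\int_0^\omega e^{-\alpha\xi^2}d\xi\le\Lambda(\alpha,\omega)\le\min\Big\{\frac1\pi\int_0^\omega e^{-b\alpha\xi^2}d\xi,\ \alpha^{-1/2}\Big\}.\tag{5}$$

**Theorem 2 (Exact minimax risk).** *Assume B1 through B3 with the threshold rule and fixed $b$. If $K\to\infty$ and $n/N\to0$, at any relative rate, then*

$$\mathcal R\sim\kappa_b\,\Lambda\big(n/N,\sqrt{\log K}\big),\qquad \kappa_b=\max_x\frac{(1-b)^2\gamma(x)}{\{b+(1-b)\Phi(x)\}^2}.$$

*The same holds for $\mathcal R_0$ with $\kappa_b$ replaced by $(1-b)^2/\sqrt{2\pi}$. For $\mathcal R_0$, complete exclusion of strata ($b=0$) is also allowed.*

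The proof is given in Appendix C. At the two ends of the range, the minimax mean squared error for $\phi$ is asymptotic to

$$\frac{\kappa_b\,\sigma^2\sqrt{\log K}}{\pi N}\quad\text{if }\frac nN\log K\to0,\qquad\qquad\frac{\kappa_b\,\Lambda(1,\infty)\,\sigma^2}{\sqrt{Nn}}\quad\text{if }\frac nN\log K\to\infty .$$

We now compare two existing estimators with this benchmark. The construction of Cohen and Sackrowitz (1989), applied in each stratum, gives $\widehat T_{\rm cond}=K^{-1}\sum_k r_k\,\mathrm E(W_k\mid U_k,r_k)$.

**Proposition 1.** *Under B1 through B3 with the threshold rule, the maximum normalized risk of $\widehat T_{\rm pool}$ is at least $K(1-b)^2/(32\pi)$. As $n/N\to0$ with $n>0$, that of $\widehat T_{\rm cond}$ is at least*

$$\{1+o(1)\}\,\frac{1+b^{3/2}}{\pi\sqrt2}\sqrt{N/n},$$

*uniformly in $K$.*

The proof is given in Appendix D. The conditionally unbiased estimator thus has a suboptimal rate whenever $\log K=o(N/n)$. Its constant can be suboptimal in the other regimes too. For $b=1/2$, its coefficient of $\sqrt{N/n}$ is at least $0.30$. In contrast, $\kappa_{1/2}\approx0.206$, so by (5) the minimax coefficient is at most $0.083$.

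## 4 Outcomes that are not normal

The corrections (3) and (4) use the normal density. We now give one that needs only the common outcome law, based on the exchangeable pairs of Stein (1986).

Within each stratum and source, pair each treated patient with a control patient. Suppose that $m=N/(2K)$ and $j=bn/(2K)$ are positive integers with $j\le m/2$. Source 2 then contains at least $j$ pairs in every stratum, whatever the earlier results. Let $Z_k'$ be $Z_k$ recomputed after replacing the first $j$ pairs of source 1 by the first $j$ pairs of source 2. Take

$$\psi_k=\frac{\{r(Z_k)-r(Z_k')\}(Z_k-Z_k')}{2b\epsilon}.\tag{6}$$

**Theorem 3.** *Assume B2, B3 and the conditions on $m$ and $j$ above. In place of B1, suppose that the within-pair differences are independent draws from a law that depends only on the stratum. Suppose that this law has mean $\tau_k$, variance at least $\sigma^2/A$, and third absolute central moment at most $A\sigma^3$, where $\sigma$ is the fixed scale used to compute $Z_k$. Then the estimator (2) with (6) satisfies, for every $K$,*

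$$\mathrm E(\widehat T-T)=0,\qquad \mathrm E(\widehat\phi-\phi)^2\le\frac{C(A,b)\,\sigma^2}{\sqrt{Nn}}.$$

The proof is given in Appendix E. For $A\ge2$, this class contains the normal model. By Corollary 1, the rate then cannot be improved for threshold rules with $\log K\ge N/n$.

## 5 Discussion

We have quantified the value of an earlier source for a trial whose population it helped to choose. In our model, the pooled efficiency bound fails under threshold enrichment, although the treatment and participation probabilities are known and the outcome law is common to both sources. Much of the benefit of pooling nevertheless survives. The unavoidable inflation of the risk is at most of order $\sqrt{\log(eK)}$, whereas uncorrected pooling inflates it by at least order $K$. A gradual enrichment rule makes the unavoidable inflation bounded.

The results have limitations. The leading term in Theorem 2 grows slowly, so it should not be used as a numerical approximation for moderate $K$. We have bounded $\Lambda(1,\infty)$ but have no closed form for it. We do not know whether the logarithmic rate is attainable without normality. Rules that couple different strata, or that are unknown to the analyst, are outside our results.

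## Appendix A. Preliminary lemmas

Translating the rule, the parameters and the data by a common amount changes $T$ by an observed quantity, so it leaves all risks unchanged. Estimators may be randomized. The constants $c$ and $C$ may change from line to line.

For a function $\delta:\mathbb R\to[0,1)$, let $\mathcal E(\delta)$ be the experiment (1) with the precision of $W_k$ replaced by $\delta(Z_k)/\{1-\delta(Z_k)\}$. The target $T$ is unchanged. The actual experiment has $\delta=\epsilon r/(1+\epsilon r)$. In one stratum, put $D=\sqrt{\delta(Z)}\,(W-Z)$. When $\delta(Z)=0$, let $D$ be an independent standard normal variable.

**Lemma 1.** *(i) If $\delta'\le\delta$, the data of $\mathcal E(\delta')$ can be generated from those of $\mathcal E(\delta)$ without changing the $Z_k$.*

*(ii) In $\mathcal E(\delta)$, the density of $(Z,D)$ is*

$$f_\theta(z,y)=\gamma(y)\,\gamma_{1-\delta(z)}\big(z+\sqrt{\delta(z)}\,y-\theta\big).$$

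*Proof.* For (i), add normal noise of the appropriate variance to $W_k$. For (ii), first let $\delta$ be constant. Then $D\sim\mathcal N(0,1)$ is independent of $Z+\sqrt\delta D\sim\mathcal N(\theta,1-\delta)$, and the change of variables has Jacobian one. In general, the law of $D$ given $Z=z$ depends on the function $\delta$ only through $\delta(z)$. ∎

By (i), we may prove lower bounds with a larger $\delta$ and upper bounds with a smaller one. For a finite signed measure or integrable function $G$, write $f_G=\int f_\theta\,G(d\theta)$.

**Lemma 2.** *Let $G$ be a probability measure, and let $g\neq0$ satisfy $|g(\theta)|\,d\theta\le M\,G(d\theta)$. Put $\Delta=\int\beta g$ and $I=\iint f_g^2/f_G$, and let $0<\eta<1$. There is a prior under which every estimator satisfies*

$$\{K\,\mathrm E(\widehat T-T)^2\}^{1/2}\ge\frac{|\Delta|}{\{I/(1-\eta)+4\pi^2M^2/(\eta^2K)\}^{1/2}}-\frac32 .$$

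*Under this prior, given a hyperparameter $t$, the $\theta_k$ are independent with a common law $G_t\le(1+\eta)G$.*

*Proof.* Let $\nu=g\,d\theta-(\int g)G$ and $G_t=G+t\nu$. Since $|\nu|\le2MG$, the measure $G_t$ is a probability measure between $(1-\eta)G$ and $(1+\eta)G$ for $|t|\le t_0=\eta/(2M)$. Also

$$0\le\iint f_\nu^2/f_G=I-\Big(\int g\Big)^2 .$$

Hence the Fisher information for $t$ in all $K$ strata is at most $KI/(1-\eta)$. The function $B(t)=\int\beta\,dG_t$ is affine, and its slope $\Delta'$ satisfies $|\Delta'|\ge|\Delta|-\sqrt I/2$.

Give $t$ the density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, whose Fisher information is $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit, 1995) applies because the likelihood is smooth in $t$ and this density vanishes at the endpoints. It bounds the Bayes risk for an affine function below by the squared slope, divided by the sum of the average data information and the prior information. Thus every $\widehat B$ satisfies

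$$\mathrm E\{\widehat B-B(t)\}^2\ge\frac{\Delta'^2}{KI/(1-\eta)+4\pi^2M^2/\eta^2}.$$

Take $\widehat B=K^{-1}\sum_k r_kZ_k-\widehat T$. Then

$$\widehat B-B(t)=(T-\widehat T)+\Big\{\frac1K\sum_k r_k(Z_k-\theta_k)-B(t)\Big\}.\tag{7}$$

Given $t$, the term in braces is a centered average of independent variables, with mean square at most $1/K$. The triangle inequality completes the proof. ∎

We apply Lemma 2 with band-limited perturbations, in the spirit of lower bounds for analytic densities (Golubev and Levit, 1996). Let $h_{[v]}$ be the function with Fourier transform $e^{v\xi^2/2}\mathcal Fh(\xi)$. For band-limited $h$ and $0\le v<1$, we have $h_{[1]}*\gamma_{1-v}=h_{[v]}$.

**Lemma 3.** *Let $\mathcal FH$ be smooth and supported in $[-w_0,w_0]$, and let $h(x)=H(\lambda x)$ with $\lambda\ge1$. With $C$ depending only on $H$,*

$$|h_{[1]}(x)|\le\frac{C\lambda^2e^{w_0^2\lambda^2/2}}{1+x^2},\qquad |h_{[v]}(x)|\le\frac{C}{(1+\lambda^2x^2)^2}\quad(0\le v\le\lambda^{-2}).$$

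*Proof.* The transform of $h_{[1]}$ is $\lambda^{-1}e^{\xi^2/2}\mathcal FH(\xi/\lambda)$. It and its second derivative are bounded by $C\lambda e^{w_0^2\lambda^2/2}$ and vanish outside an interval of length $2w_0\lambda$. Fourier inversion gives the first bound.

For the second, $h_{[v]}(x)=H_{[v\lambda^2]}(\lambda x)$. The transforms of $H_{[u]}$, $0\le u\le1$, have a common compact support and uniformly bounded derivatives up to order four. ∎

We also use the following elementary fact. The standard Cauchy law convolved with $\gamma_v$ has density at least $c/(1+x^2)$, uniformly in $v\le1$.

## Appendix B. Proofs of Theorem 1 and its corollaries

**Upper bound.** The error of (2) is the average of the independent variables $r_k(Z_k-\theta_k)-\psi_k$. Therefore

$$\{K\,\mathrm E(\widehat T-T)^2\}^{1/2}\le1+\Big(\frac1K\sum_k\mathrm E\psi_k^2\Big)^{1/2}+\sqrt K\,\sup_\theta|\mathrm E_\theta\psi-\beta(\theta)|.\tag{8}$$

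For (3), the measure $dr$ has mass at most one, so Fourier inversion bounds the bias by

$$\frac1\pi\int_\lambda^\infty e^{-\xi^2/2}d\xi\le K^{-1/2}.$$

For (4), the bias is zero, because $U_k'\sim\mathcal N(\theta_k,1-v)$ and $\gamma_v*\gamma_{1-v}=\gamma$.

In both cases $\psi=(q*dr)(U)$, where $U$ is normal with variance in $[1/2,1]$ and

$$|q(x)|\le C(b)\,\lambda\,(1+\lambda|x|)^{-2}.$$

For (4), this uses $b/2\le v\lambda^2\le1$. Splitting the convolution into intervals of length $1/\lambda$ gives

$$|(q*dr)(u)|\le C(b)\sum_{i\in\mathbb Z}\frac{\rho(u+i/\lambda)}{\max(1,i^2)}.$$

The norm $\|f\|_*=\sup_x(\int_x^{x+1}f^2)^{1/2}$ is translation invariant, so $\|q*dr\|_*\le C(b)\sqrt{\mathcal S}$. Summing over unit intervals shows that $\mathrm Ef(U)^2\le C\|f\|_*^2$. Hence $\mathrm E\psi^2\le C(b)\mathcal S$. Now apply (8) and $\bar r\ge b$.

**Lower bound.** Under independent $\mathcal N(0,1)$ priors, the $\theta_k$ are independent given the data, with variances $1/(2+\epsilon r_k)\ge1/3$. Since $K^{-1}\sum_k r_k^2\ge\bar r^2$, this gives $\mathcal R\ge1/3$.

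Suppose that $\mathcal S>0$. After a translation, the restriction $\rho_0$ of $\rho$ to $[0,1]$ satisfies $s=\int\rho_0^2\ge\mathcal S/2$. We work in $\mathcal E(\delta)$ with the constant $\delta=\epsilon/(1+\epsilon)\le\lambda^{-2}$, and take $G$ to be the standard Cauchy law.

Fix $H\ge0$ such that $H\ge1$ on $[0,1]$ and $\mathcal FH$ is smooth and supported in $[-1/2,1/2]$. For example, take a multiple of the squared inverse transform of an even nonnegative bump on $[-1/4,1/4]$. Put $h(x)=H(\lambda x)$ and $g=\lambda\,\rho_0*h_{[1]}$. We bound the three quantities in Lemma 2.

First, since $dr$ is a positive measure,

$$\Delta=\int(g*\gamma)\,dr=\int\rho_0(z)\int\lambda H\{\lambda(x-z)\}\,dr(x)\,dz\ge\int\rho_0\,\rho=s .$$

Second, $\int\rho_0\le\sqrt s$ and $e^{\lambda^2}\le eK$. By Lemma 3, we may choose $M$ with

$$M^2\le Cs\lambda^6e^{\lambda^2/4}\le CsK .$$

Third, by the inequality $1+|u|\le(1+|z|)(1+|u-z|)$, Young's inequality and Lemma 3,

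$$I=\int\frac{(\lambda\rho_0*h_{[\delta]})^2}{G*\gamma_{1-\delta}}\le C\,\big\|(1+|z|)\rho_0\big\|_2^2\,\big\|(1+|x|)\lambda h_{[\delta]}\big\|_1^2\le Cs .$$

Lemma 2 with $\eta=1/2$ gives $\sqrt{\mathcal R}\ge\sqrt{\mathcal R_0}\ge c\sqrt{\mathcal S}-3/2$, with $c$ universal. Together with $\mathcal R\ge1/3$, this proves Theorem 1. ∎

**Proof of Corollary 1.** The function $\rho$ has integral $1-b$ and is at most $\min(\lambda,1/w)$. It is supported on an interval of length $w+1/\lambda\le2$. By the Cauchy–Schwarz inequality,

$$\frac{(1-b)^2}{2(w+1/\lambda)}\le\mathcal S\le\min(\lambda,1/w).$$

Since $\min(\lambda,1/w)\ge1$, Theorem 1 gives the result. ∎

**Proof of Corollary 2.** Use the family $G_t$ from the lower bound, and let $P_t$ be the resulting law of the data. For large $s$, the slope of $B$ is at least $s/2$.

Take $0\le t\le c/\sqrt{sK}$, with $c$ small. Then $G_t$ is a probability measure and

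$$\mathrm E_{P_0}(dP_t/dP_0)^2\le(1+t^2I)^K\le e .$$

Over these values of $t$, the function $B$ covers an interval of length at least $c\sqrt s/(2\sqrt K)$.

Choose $u\to\infty$ with $u\ge\ell$ and $u=o(\sqrt s)$. We can then find $J\to\infty$ points $t_i$ whose values $B(t_i)$ are more than $4u/\sqrt K$ apart. The events $E_i=\{|\widehat B-B(t_i)|\le2u/\sqrt K\}$ are disjoint, so one of them has $P_0(E_i)\le1/J$. For this event, the Cauchy–Schwarz inequality gives $P_{t_i}(E_i)\le\sqrt{e/J}$.

Coverage implies $|\widehat T-T|\le\ell/\sqrt K$, because $\bar r\le1$. By (7) and Chebyshev's inequality, the coverage probability averaged over $\theta\sim G_{t_i}^{\otimes K}$ is at most $\sqrt{e/J}+u^{-2}$. This tends to zero. ∎

## Appendix C. Proof of Theorem 2

Except where $\bar r$ appears in a denominator, the argument allows $b=0$.

**Step 1: properties of $\Lambda$.** Plancherel's identity and $b\le r\le1$ give

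$$\frac1{2\pi}\int e^{b\alpha\xi^2}|\mathcal Fh|^2\le Q_\alpha(h)\le\frac1{2\pi}\int e^{\alpha\xi^2}|\mathcal Fh|^2 .\tag{9}$$

Since $h(0)=(2\pi)^{-1}\int\mathcal Fh$, the Cauchy–Schwarz inequality and its equality case give the two integral bounds in (5). The remaining bound follows from

$$h(0)^2=-2\int_0^\infty hh'\le\alpha^{-1/2}\int_0^\infty(h^2+\alpha h'^2).$$

The function $\Lambda$ is nonincreasing in $\alpha$ and nondecreasing in $\omega$. Because $r(tz)=r(z)$ for $t>0$, rescaling $h$ gives

$$\Lambda(\alpha,\omega)=t\,\Lambda(\alpha t^2,\omega/t).$$

These two properties imply continuity when $\alpha>0$, including at $\omega=\infty$. Continuity at $\alpha=0$ with $\omega<\infty$ follows from (5).

We have $\lambda\to\infty$. It suffices to consider subsequences along which

$$\epsilon\lambda^2\to\alpha\in[0,1],\qquad \sqrt{\log K}/\lambda\to w\in[1,\infty].$$

By the definition of $\lambda$, either $\alpha=1$ or $w=1$. Thus

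$$\Lambda(\epsilon,\sqrt{\log K})/\lambda\to\Lambda_*:=\Lambda(\alpha,w)\in(0,\infty).$$

**Step 2: an isometry.** For $a\ge0$ and real $h$ with $e^{a\xi^2/2}\mathcal Fh\in L^1\cap L^2$, define

$$J_ah(z,y)=h_{[a r(z)]}\big(z+\sqrt{a r(z)}\,y\big).$$

For $v\ge0$,

$$\int e^{v(\xi^2+\xi'^2)/2+i\sqrt v(\xi-\xi')y}\,\gamma(y)\,dy=e^{v\xi\xi'}.$$

Insert the Fourier representation of $h$ and expand the last exponential. This gives

$$\int J_ah(z,y)^2\,\gamma(y)\,dy=\sum_{j\ge0}\frac{\{ar(z)\}^j}{j!}\,h^{(j)}(z)^2 .$$

Hence $\|J_ah\|^2=Q_a(h)$ in the space $L^2\{dz\,\gamma(y)dy\}$, whose inner product we write as $\langle\cdot,\cdot\rangle$.

We record two further identities. In $\mathcal E(ar)$ with $a<1$, Lemma 1 says that

$$f_G(z,y)=\gamma(y)\,J_a(G*\gamma)(z,y).\tag{10}$$

If $h(z)=H(tz)$ with $t>0$, then

$$J_ah(z,y)=J_{at^2}H(tz,y).\tag{11}$$

**Step 3: the denominator.** Let the pairs $(X_k,r_k)$ be independent over $k$, and let $E=\{|\bar r-\mathrm E\bar r|>\eta\}$ for a fixed $\eta>0$. On $E$, the sum $\sum_{i\ne k}r_i$ deviates from its mean by more than $K\eta-1$. That sum is independent of $X_k$. Since $K\bar X^2\le\sum_kX_k^2$, Hoeffding's inequality gives, for large $K$,

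$$K\,\mathrm E(\bar X^2;E)\le2Ke^{-2(K\eta-1)^2/K}\max_k\mathrm EX_k^2=o\big(\max_k\mathrm EX_k^2\big).\tag{12}$$

**Step 4: upper bound.** By Step 2 and the Riesz representation theorem, there is a fixed function $\Psi$ such that

$$\|\Psi\|^2=\Lambda_*,\qquad\langle\Psi,J_\alpha H\rangle=H(0)\quad\text{for all }H\in\mathcal B_w .$$

Fix $c_0>1$, and put $t=c_0\lambda$ and $a=\alpha/t^2$. Eventually $a\le\epsilon/(1+\epsilon)$, so we may work in $\mathcal E(ar)$. Let $\Psi_t(z,y)=t\Psi(tz,y)$. By (11),

$$\|\Psi_t\|^2=t\Lambda_*,\qquad\langle\Psi_t,J_ah\rangle=h(0)\quad\text{for all }h\in\mathcal B_{tw}.$$

We use (2) with $\psi_k=(1-b)\Psi_t(Z_k,D_k)$. Note that $\beta(\theta)=(1-b)\gamma(\theta)$.

To bound the bias, let $\omega=\sqrt{c_0\log K}$. Eventually $\omega\le tw$ and $(1-a)\omega^2\ge\log K$. Split $\gamma(\cdot-\theta)=h^{\rm lo}+h^{\rm hi}$ into frequencies inside and outside $[-\omega,\omega]$. By (10),

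$$\mathrm E_\theta\Psi_t(Z,D)-\gamma(\theta)=\langle\Psi_t,J_ah^{\rm hi}\rangle-h^{\rm hi}(0).$$

By Fourier inversion and (9),

$$|h^{\rm hi}(0)|\le K^{-1/2},\qquad\|J_ah^{\rm hi}\|^2\le\frac1\pi\int_\omega^\infty e^{-(1-a)\xi^2}d\xi\le\frac1{K\omega}.$$

Since $t=O(\omega)$, the bias is $O(K^{-1/2})$, uniformly in $\theta$.

For the second moment, Lemma 1 and dominated convergence give, uniformly in $\theta$,

$$\frac{\mathrm E_\theta\Psi_t^2}{t}=\iint\Psi(z,y)^2\,\gamma(y)\,\gamma_{1-ar(z)}\Big(\frac{z+\sqrt{\alpha r(z)}\,y}{t}-\theta\Big)\,dz\,dy=\Lambda_*\gamma(\theta)+o(1).$$

Put $\bar\gamma=K^{-1}\sum_k\gamma(\theta_k)$. Then (8) yields, uniformly in $\theta$,

$$K\,\mathrm E(\widehat T-T)^2\le c_0\lambda\{(1-b)^2\Lambda_*\bar\gamma+o(1)\}.$$

As $\bar\gamma\le\gamma(0)$ and $c_0>1$ is arbitrary, this proves the upper bound for $\mathcal R_0$.

For $\mathcal R$, choose $x$ with $\Phi(x)=K^{-1}\sum_k\Phi(\theta_k)$, so that $\mathrm E\bar r=b+(1-b)\Phi(x)$. The function $\gamma\circ\Phi^{-1}$ is concave, since its derivative is $-\Phi^{-1}$. Hence $\bar\gamma\le\gamma(x)$, and

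$$(1-b)^2\,\bar\gamma/(\mathrm E\bar r)^2\le\kappa_b .$$

Take $\eta<b$. Outside $E$, we have $\bar r\ge(1-\eta/b)\,\mathrm E\bar r$. By (12) with $X_k=r_k(Z_k-\theta_k)-\psi_k$, the event $E$ contributes $o(\lambda)$ to the risk. Letting $\eta\downarrow0$ and $c_0\downarrow1$ gives $\limsup\mathcal R/\lambda\le\kappa_b\Lambda_*$.

**Step 5: lower bound.** We work in the more informative experiment $\mathcal E(\epsilon r)$. Fix $x\in\mathbb R$ and $0<\eta<1$. Let $G$ put mass $1-\eta$ at $x$ and spread mass $\eta$ according to the standard Cauchy law.

Fix a real $H\ne0$ whose transform is smooth and supported in $[-w_0,w_0]$, where $w_0<w$. Put $h(z)=H(\lambda z)$ and $g=h_{[1]}$. Then $\Delta=(1-b)H(0)$.

By Lemma 3, we may take $M=C\lambda^2e^{w_0^2\lambda^2/2}$, with $C$ depending on $H$ and $\eta$. Since $w_0^2\lambda^2/\log K\to w_0^2/w^2<1$, we have $\lambda M^2/K\to0$.

Write $u=z+\sqrt{\epsilon\lambda^2r(z)}\,y$. By (10) and (11),

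$$\lambda I=\iint\frac{J_{\epsilon\lambda^2}H(z,y)^2\,\gamma(y)}{(G*\gamma_{1-\epsilon r(z)})(u/\lambda)}\,dz\,dy .$$

By Lemma 3 and the Cauchy component of $G$, the integrand is at most

$$\frac{C\gamma(y)}{1+u^2}\le\frac{C\gamma(y)(1+y^2)}{1+z^2}.$$

Dominated convergence gives $\lambda I\to Q_\alpha(H)/(G*\gamma)(0)$, and $(G*\gamma)(0)\ge(1-\eta)\gamma(x)$. Under the prior of Lemma 2, every sequence of estimators therefore satisfies

$$\liminf\frac{K\,\mathrm E(\widehat T-T)^2}{\lambda}\ge(1-\eta)^2(1-b)^2\,\gamma(x)\,\frac{H(0)^2}{Q_\alpha(H)}.\tag{13}$$

On a bounded frequency band, $H(0)$ and $Q_\alpha(H)$ are continuous in the $L^2$ norm, by (9). The supremum of the last ratio over the permitted $H$ is therefore $\Lambda_*$. Taking $x=0$ and $\eta\downarrow0$ proves the lower bound for $\mathcal R_0$.

For $\mathcal R$, let $x$ attain the maximum that defines $\kappa_b$, and put

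$$r_+=(1+\eta)\{b+(1-b)\Phi(x)+\eta\}+\eta .$$

Given the hyperparameter of Lemma 2, we have $\mathrm E\bar r\le r_+-\eta$. For any $\widehat T$, let $\widetilde T=\widehat T$ when $\bar r\le r_+$, and let $\widetilde T=K^{-1}\sum_kr_kZ_k$ otherwise. Apply (12) conditionally on the hyperparameter, with $X_k=r_k(Z_k-\theta_k)$. This gives

$$K\,\mathrm E(\widetilde T-T)^2\le r_+^2\,K\,\mathrm E\frac{(\widehat T-T)^2}{\bar r^2}+o(1).$$

Now apply (13) to $\widetilde T$, optimize over $H$, and let $\eta\downarrow0$. We obtain $\liminf\mathcal R/\lambda\ge\kappa_b\Lambda_*$. ∎

## Appendix D. Proof of Proposition 1

Take $\theta_k=0$ for all $k$. Then $T=0$, and the normalized risk is at least $K\,\mathrm E\widehat T^2$.

For the pooled estimator,

$$\mathrm E\widehat T_{\rm pool}=\mathrm E\frac{r(Z)Z}{1+\epsilon r(Z)}=\frac{(1-b)\gamma(0)}{(1+\epsilon)(1+b\epsilon)}\ge\frac{(1-b)\gamma(0)}4 .$$

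Squaring proves the first claim.

The summands of $\widehat T_{\rm cond}$ are independent with mean zero. Hence $K\,\mathrm E\widehat T_{\rm cond}^2=\mathrm E\{r(Z)^2\widehat\theta^2\}$, where $\widehat\theta=\mathrm E\{W\mid U,r(Z)\}$.

On $\{Z\ge0\}$, put $\delta=\epsilon/(1+\epsilon)$. There $W=U+(1-\delta)D/\sqrt\delta$. By Lemma 1, given $U$, the variable $D$ is standard normal truncated to $D\le U/\sqrt\delta$. Therefore

$$\sqrt\delta\;\mathrm E(\widehat\theta^2;Z\ge0)=\int\Big\{\delta x-(1-\delta)\frac{\gamma(x)}{\Phi(x)}\Big\}^2\Phi(x)\,\gamma_{1-\delta}(\sqrt\delta\,x)\,dx .$$

By Fatou's lemma and the inequality $1/\Phi(x)+1/\Phi(-x)\ge4$, the lower limit is at least

$$\gamma(0)\int\frac{\gamma^2}{\Phi}\ge2\gamma(0)\int\gamma^2=\frac1{\pi\sqrt2}.$$

The event $\{Z<0\}$ is symmetric, with $\delta\sim b\epsilon$ and $r^2=b^2$. Adding the two contributions proves the second claim. ∎

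## Appendix E. Proof of Theorem 3

Fix a stratum and put $p=j/m=b\epsilon$. Write $Z-\theta=m^{-1/2}\sum_{i\le m}\zeta_i$, where $\zeta_i$ is the $i$th centered difference multiplied by $\sqrt2/\sigma$. Below, $C$ depends only on $A$.

The first $j$ pairs of source 2 are always enrolled, so their differences are independent of source 1. Hence $(Z,Z')$ is exchangeable. By this exchangeability and the symmetry of $Z$ in the $\zeta_i$,

$$\mathrm E\psi=\frac1p\,\mathrm E\{r(Z)(Z-Z')\}=\frac1{p\sqrt m}\sum_{i\le j}\mathrm E\{r(Z)\zeta_i\}=\mathrm E\{r(Z)(Z-\theta)\}.$$

Thus $r(Z)(Z-\theta)-\psi$ has mean zero, which proves the first claim.

The statistics $Z$ and $Z'$ share the summand $R=m^{-1/2}\sum_{i>j}\zeta_i$. It has at least $m/2$ terms and is independent of the swapped pairs. By the Berry–Esseen theorem, $R$ falls in any interval of length $l$ with probability at most $C(l+m^{-1/2})$.

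The quantity $|r(Z)-r(Z')|$ is at most one, and it equals the $dr$-measure of the interval between $Z$ and $Z'$. Fubini's theorem therefore gives

$$\mathrm E\big[\{r(Z)-r(Z')\}^2\mid\text{swapped pairs}\big]\le C\big(|Z-Z'|+m^{-1/2}\big).$$

We have $\mathrm E(Z-Z')^2\le Cp$, and Rosenthal's inequality gives $\mathrm E|Z-Z'|^3\le Cp^{3/2}$. Since $1/m\le p$,

$$\mathrm E\psi^2\le Cp^{-2}\big(p^{3/2}+m^{-1/2}p\big)\le Cp^{-1/2}.$$

The strata are independent and $\mathrm E(Z-\theta)^2\le C$, so $K\,\mathrm E(\widehat T-T)^2\le Cp^{-1/2}$. Finally,

$$\mathrm E(\widehat\phi-\phi)^2\le\frac{\sigma^2}{Nb^2}\cdot\frac{C}{\sqrt{b\epsilon}}=\frac{C\,\sigma^2}{b^{5/2}\sqrt{Nn}}.\qquad∎$$
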